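# Throughput-Optimal Backpressure Routing with Full Mutual Information Accumulation in Wireless Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-commodity routing when a receiver may add up the partial information about a packet sent by any number of transmitters (mutual information accumulation, MIA). Links do not interfere, fading is independent across links and timeslots, and packets are not coded together. Feedback reports decoding successes, but not the amounts held by nodes that have yet to decode. In this setting, Feng and Molisch gave an algorithm that is throughput-optimal among policies that erase partial information whenever some receiver decodes. We remove that restriction. We determine the capacity region of all MIA policies and achieve it with a backpressure algorithm that exchanges messages only between adjacent nodes. Its mean backlog is $O(1/\varepsilon)$ at relative distance $\varepsilon$ from the boundary, with a constant that grows at least exponentially in the number of nodes $N$. We also find the largest possible throughput gain over policies in which each decoding uses a single transmitter. It is $\Theta(\sqrt N)$ for general fading laws and $\Theta(\log N)$ for Rayleigh fading. On some networks, both algorithms of Feng and Molisch reach only an $O(1/\sqrt N)$ fraction of capacity.

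## I. Introduction

Backpressure routing [2] stabilizes a multi-hop network by moving packets down the gradient of queue lengths. Its diversity version, DIVBAR [3], is throughput-optimal over unreliable broadcast links when failed receptions are discarded. With rateless codes a failed reception can be stored, and it helps the receiver decode later transmissions of the same packet, whoever sends them. The success probability of a transmission then depends on the past of the packet.

Earlier throughput analyses limit this memory. Yang, Liu and Draper [4] treat fixed link rates under interference constraints. They assume that every decoding has a *single parent*, meaning that it uses information from one transmitter. They regard the region without this assumption as intractable, and note that restricting the policies may cost throughput.

Feng and Molisch [1], the work closest to ours, treat fading links. They characterize the capacity region for *renewal* MIA (RMIA), which erases all partial information about a packet as soon as one receiver decodes it. Their main theorem states that the algorithm DIVBAR-RMIA achieves this region. Their second algorithm, DIVBAR-MIA, keeps the partial information, but is only proved to do at least as well. The capacity region with unrestricted accumulation, and an algorithm achieving it, are left open.

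Accumulation from several transmitters has been studied for static channels, with one packet [5], [6] or finitely many packets [7]. For energy accumulation, Chen et al. [8] prove hardness results and compare with shortest-path routing. Khabbazian and Gharouni Saffar [9] obtain logarithmic bounds on the energy saved in planar broadcast. These works do not address the stability region under fading.

Our contributions, all in the interference-free model with independent fading and decoding feedback of Section II, are as follows.

- We characterize the capacity region of all MIA policies, including centralized policies that keep several copies of a packet (Theorem 1).
- We show that this region exceeds the single-parent region by a factor of at most $O(\sqrt N)$, and at most $O(\log N)$ under Rayleigh fading (Theorem 2). Both orders are attained. The first example also shows that DIVBAR-MIA can lose a factor of order $\sqrt N$ (Theorem 3).
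- We give a distributed algorithm, DIVBAR-L, that is throughput-optimal among all MIA policies (Theorem 4). It needs neither the arrival rates nor a parameter tuned to the load. It uses more storage and control traffic than the algorithms of [1], and the constant in its backlog bound is at least exponential in $N$.

Two ingredients have precedents. Lott and Teneketzis [10] describe a packet by the set of nodes holding it. Singh and Kumar [11] use node prices to reduce a network problem to single-packet dynamic programs.

Section II gives the model. Section III states the capacity region and compares it with the single-parent region. Section IV describes the algorithm, Section V gives its performance, and Section VI concludes. The theorems are proved in the appendices.

## II. Network Model

There are $N$ nodes, and node $n$ has directed links to the nodes of a set $\mathcal K_n$. Two nodes joined by a link in either direction are *adjacent* and share a reliable two-way control channel. Packets with destination $c$ form commodity $c$. We assume that every node has a directed path to every destination in use.

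The network starts empty. Arrivals of commodity $c$ at node $s\ne c$ have mean $\lambda_s^{(c)}$ and are at most $A_{\max}$ per slot. Arrivals are i.i.d. over slots and independent of the channels.

In each slot a node may transmit one packet that it originated or has decoded. Each $k\in\mathcal K_n$ then receives an *increment* $R_{nk}\ge0$ of information about the packet sent by $n$. Increments are independent across links and slots and are not known in advance. Their law depends only on the link, and $\Pr(R_{nk}>0)>0$. *Rayleigh fading* means $R_{nk}=\log_2(1+\bar\gamma_{nk}\xi)$, with $\xi$ exponential of mean one. A node decodes a packet when its increments for that packet total at least $H_0$. A packet is delivered when its destination decodes it.

### A. Policies with Mutual Information Accumulation

An *MIA policy* may be centralized, and may have several nodes send the same packet in one slot. Its decisions may use the arrivals, its past decisions, independent randomness, and the following *decoding feedback*. For each packet and node, the policy learns whether the node has decoded. If it has, the policy may also learn all the increments that the node received for that packet.

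Policies that erase information belong to this class, since they merely ignore part of what was received. Their acknowledgments compare a sum of some of the increments with $H_0$, and the feedback above determines every such comparison. In particular, DIVBAR, DIVBAR-RMIA and DIVBAR-MIA are MIA policies.

Following [4], call a policy *single-parent* if a relay transmits a packet, or the destination accepts it, only after collecting $H_0$ from one transmitter alone.

Let $U(t)$ be the number of undelivered packets at the start of slot $t$. A policy is *rate stable* if $U(t)/t\to0$ almost surely. The capacity region of a class of policies is the closure of the set of rate matrices for which some policy in the class is rate stable. Writing SP for single-parent, we have
$$\Lambda_{\rm RMIA}\subseteq\Lambda_{\rm SP}\subseteq\Lambda_{\rm MIA}.$$

### B. Packet Labels and Their Dynamics

A node chooses its packet before the increments are drawn. We may therefore give each packet an independent i.i.d. array $R_{nk}(1),R_{nk}(2),\dots$ on each link, and use the $j$th entry when $n$ sends that packet for the $j$th time.

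The *label* of an undelivered packet is $\sigma=(c,D,x)$. Here $D$ consists of the source and the nodes that have decoded, and $x_n$ counts the transmissions of the packet by node $n$. A new packet has label $(c,\{s\},0)$, and a delivered packet has label $\partial$. We consider only labels that can occur with positive probability. For these, $D$ is connected under adjacency.

A node $n\in D$ is *useful* if $\mathcal K_n\not\subseteq D$. Some node is always useful, because there is a path from $s$ to $c$. Define
$$F_k(x)=\Pr\Big(\sum_{n:\,k\in\mathcal K_n}\ \sum_{j\le x_n}R_{nk}(j)<H_0\Big),\qquad m_{nk}=\frac{\mathbb E\min(R_{nk},H_0)}{H_0}.$$
Let $T_{nk}$ be the number of increments on link $(n,k)$ needed to total $H_0$. Let $T_*=\sum_{(n,k)}T_{nk}$, and let $e_n$ be the $n$th unit vector.

**Lemma 1.**

(a) *Under any MIA policy, suppose that the nodes of $S\subseteq D$ transmit a packet with label $(c,D,x)$. Given everything the policy has observed, the nodes $k\notin D$ fail to decode independently, with probabilities*
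$$F_k\Big(x+\sum_{n\in S}e_n\Big)\Big/F_k(x).\tag{1}$$

(b) *From any label, the number of further transmissions by useful nodes is at most a copy of $T_*$ computed from the unused entries of the packet's arrays. All moments of $T_*$ are finite, and $\mathbb E T_{nk}\le2/m_{nk}$.*

*Proof.* (a) Fix the arrivals, the policy's randomness, and the arrays entering every (packet, node) pair that has decoded. Totals never decrease, so the latest failure of any other pair implies its earlier failures. The observed history therefore occurs exactly when the current total of each remaining pair is below $H_0$. This is a product event in independent arrays, which gives (1).

(b) Charge each useful transmission by $n$ to a link $(n,k)$ with $k\notin D$. A link cannot be charged after its new increments total $H_0$. Each $T_{nk}$ has a geometric tail because $\Pr(R_{nk}>0)>0$. Finally, the first $T_{nk}$ increments, each truncated at $H_0$, sum to less than $2H_0$. Wald's identity gives the last claim. ∎

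## III. Network Capacity Region with Full Mutual Information Accumulation

### A. The network capacity region with MIA

Consider one packet, and charge a price $p_n\ge0$ for each transmission by node $n$. A *strategy* picks one useful transmitter at each step, as a function of the labels seen so far. Let $J_\sigma(p)$ be the infimum of the expected cost of delivery from label $\sigma$. Then $J_\partial=0$ and
$$J_\sigma(p)=\min_{n\text{ useful}}\big\{p_n+\mathbb E[J_{\sigma'}(p)\mid\sigma,n]\big\},\tag{2}$$
where the next label $\sigma'$ is drawn according to (1). By Lemma 1(b),
$$0\le J_\sigma(p)\le\mathbb E[T_*]\max_np_n,\tag{3}$$
and $J_\sigma$ is Lipschitz in $p$. Stopping the recursion (2) after $j$ steps causes an error of at most $\mathbb E(T_*-j)^+\max_np_n$. Write $J_s^{(c)}$ for the value at the label $(c,\{s\},0)$.

**Theorem 1.** *In the model of Section II, $\Lambda_{\rm MIA}$ is the set of nonnegative matrices $\lambda$ such that*
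$$\sum_{s,c}\lambda_s^{(c)}J_s^{(c)}(p)\le\sum_np_n\qquad\text{for all }p\ge0.\tag{4}$$

Necessity is proved in Appendix A. Sufficiency is proved in Appendix D, by analyzing the algorithm of Section IV.

### B. Network capacity region: MIA versus single-parent accumulation

The next two theorems measure how much can be gained by combining information from different transmitters.

**Theorem 2.** *Every $N$-node network in the model of Section II satisfies*
$$\Lambda_{\rm MIA}\subseteq1700\sqrt N\;\Lambda_{\rm SP}.$$
*If all links have Rayleigh fading, then for any mean SNRs and any $H_0$,*
$$\Lambda_{\rm MIA}\subseteq160\ln(2N+1)\;\Lambda_{\rm SP}.$$

The proof is in Appendix B. The single-parent policies constructed there keep one copy of each packet and erase all partial information at every handover.

**Theorem 3.** *The following hold with one source and one destination.*

(a) *For every integer $q\ge3$ there is a network with $N=q^2+3$ nodes in which the rate $1/2$ belongs to $\Lambda_{\rm MIA}$, while neither DIVBAR-MIA nor any single-parent policy is rate stable above the rate $4/q$. All its link laws have positive densities on $(0,\infty)$, as the assumptions of [1] require.*

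(b) *For every odd $N\ge3$ there are an $N$-node Rayleigh network and a packet size for which the MIA capacity is at least $\frac1{18}\ln(N/2)$ times the single-parent capacity.*

The proof is in Appendix C. Other values of $N$ are reached by adding nodes that have only a link to the destination. Hence the worst-case gain is $\Theta(\sqrt N)$ for general fading and $\Theta(\log N)$ for Rayleigh fading.

The square root comes from a birthday effect. Suppose that each transmission of a relay brings about one of $K$ receivers close to decoding. Working alone, the relay must reach the same receiver twice, which takes about $\sqrt K$ slots. If another node has first given a little information to every receiver, a constant number of slots suffices.

## IV. Diversity Backpressure Routing with Labels (DIVBAR-L)

Each undelivered packet has one *token*, a control record carrying its label. Only the node holding the token may transmit the packet. Nodes keep their partial information and decoded copies until they hear that the packet was delivered. That notice only frees memory, so it may arrive late. Let $g_c(n)$ be the next node on a fixed minimum-hop path from $n$ to $c$.

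The state of a token is $z=(\sigma,n,\ell)$. Here $\sigma=(c,D,x)$ is the label, $n\in D$ is the holder, and $\ell$ counts the passes of the token since the packet arrived or was last transmitted. A new token has state $z_s^{(c)}=((c,\{s\},0),s,0)$. There are two kinds of action.

- *Transmit.* This is allowed if $n$ is useful. The next state is $(\sigma',n,0)$, or $\partial$ on delivery.
- *Pass to $k$.* If $\ell<N$, this is allowed for every adjacent $k\in D$. If $\ell\ge N$, it is allowed only when $n$ is not useful and $k=g_c(n)$. The next state is $(\sigma,k,\ell+1)$.

If $n$ is not useful then $g_c(n)\in D$, so some action is always allowed. Passes made with $\ell\ge N$ reduce the hop distance to $c$, so $\ell<2N$ always holds.

Let $Q_z(t)$ be the number of tokens in state $z$, and put $|x|=\sum_nx_n$. Define the *pressure*
$$P_z(t)=v(z)Q_z(t),\qquad v(z)=(1+|x|)^{N+1},\qquad P_\partial=0.$$

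Each node has one *server* for transmissions. For each adjacent node $k$, it also has $N$ servers for passes to $k$. Thus a control channel carries at most $N$ tokens per slot in each direction. In every slot, node $n$ does the following.

1. It learns the lengths of the nonempty token queues at adjacent nodes.
2. For each of its nonempty queues $z$ and each allowed action $a$, it computes the weight
$$P_z(t)-\mathbb E[P_{z'}(t)\mid z,a],\tag{5}$$
where $z'$ is the next state.
3. Each of its servers selects a pair $(z,a)$ of largest weight among those it can serve. A server selects nothing if no such weight is positive.
4. The selected actions are carried out on distinct tokens. If a queue has too few tokens, the surplus servers, chosen arbitrarily, stay idle.
5. After a transmission, the node updates the token from the ACK/NACKs of its receivers.

Only nonempty queues are stored. For a transmission, the expectation in (5) is a sum over the nonempty queues of node $n$ itself. Its coefficients come from (1) and involve only the laws of the links entering $\mathcal K_n$. These laws and the next hops $g_c(n)$ are computed once. During operation, a node needs information only from adjacent nodes.

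## V. Performance Analysis

**Theorem 4.** *In the model of Section II, DIVBAR-L is throughput-optimal among all MIA policies. If $(1+\varepsilon)\lambda\in\Lambda_{\rm MIA}$ for some $\varepsilon>0$, then it is rate stable, and for every $t\ge1$,*
$$\frac1t\sum_{\tau=0}^{t-1}\mathbb E\,U(\tau)\le\Gamma\Big(1+\frac1\varepsilon\Big),\tag{6}$$
*where $\Gamma=2^{N+2}N^5(2N^6+A_{\max})\,\mathbb E[T_*]\,\mathbb E[T_*^{N+2}]$.*

The proof is in Appendix D. In each slot the largest weights act as prices, and the pressures satisfy the corresponding Bellman inequality. Condition (4) then makes the Lyapunov drift negative, apart from a second-order term. The factor $v$ deals with the infinite number of queues. It grows fast enough that $\sum_z1/v(z)$ is finite, and slowly enough that each packet contributes a finite expected amount to the second-order term.

The hypothesis follows from the additive margin used in [1], since all supportable rates are at most one. The bound in [1, Theorem 3] is proportional to $1/\varepsilon$ times a frame length that its proof takes to be at least $8/\varepsilon$. For a fixed network, (6) therefore covers a larger class of policies and improves the order from at least $\varepsilon^{-2}$ to $\varepsilon^{-1}$. We claim no improvement in the dependence on $N$.

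**Corollary 1.** *If DIVBAR-RMIA or DIVBAR-MIA is rate stable at $\lambda$, then DIVBAR-L is rate stable at $\lambda/(1+\varepsilon)$ for every $\varepsilon>0$. On the networks of Theorem 3(a), its throughput is at least $\sqrt{N-3}/8$ times that of either algorithm.*

*Proof.* Both algorithms are MIA policies, and DIVBAR-RMIA is single-parent. Apply Theorems 3(a) and 4. ∎

## VI. Conclusions

For non-interfering, independently fading links with decoding feedback, backpressure on packet labels achieves the whole MIA capacity region. The worst-case gain from combining transmitters is of order $\sqrt N$ in general and of order $\log N$ under Rayleigh fading. We have not determined whether a distributed algorithm can achieve the region with backlog polynomial in $N$, or how much is gained when receivers report their partial totals.

## Appendix A: Proof of the Necessity Part of Theorem 1

Fix $p\ge0$. The inequality $J_\sigma\le p_n+\mathbb E[J_{\sigma'}\mid\sigma,n]$ holds for useful $n$ by (2). It also holds for the other $n\in D$. For those, $x_n$ enters no $F_k$ with $k\notin D$, so a transmission leaves $J$ unchanged.

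The ratios in (1) telescope. Hence simultaneous transmissions by a set $S$ change the label with the same law as successive ones. They lower the expected value of $J$ by at most $\sum_{n\in S}p_n$.

Take a rate stable policy, and let $\Phi(t)$ be the sum of $J_\sigma(p)$ over the packets present at time $t$. Each node transmits at most once per slot, so Lemma 1(a) gives
$$\mathbb E\Phi(t)\ge t\Big(\sum_{s,c}\lambda_s^{(c)}J_s^{(c)}(p)-\sum_np_n\Big).$$
By (3), $\Phi(t)$ is at most a constant times $U(t)$. The ratio $U(t)/t$ is bounded and tends to zero almost surely, so $\mathbb E\Phi(t)/t\to0$. This proves (4), which is a closed condition on $\lambda$. ∎

## Appendix B: Proof of Theorem 2

### A. Reduction to a comparison of costs

A *plan* for destination $c$ assigns to each $n\ne c$ a nonempty set $A_n\subseteq\mathcal K_n$, so that the arcs from $n$ to $A_n$ form no cycle. The holder $n$ transmits until some node of $A_n$ has collected $H_0$ from $n$ alone. The lowest-numbered such node becomes the holder, and everything else is erased. There are finitely many plans.

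Let $G$ be the factor claimed in the theorem. It suffices to prove the following.

> For all $s$, $c$ and all strictly positive $p$, some plan delivers a packet from $s$ to $c$ at expected cost at most $GJ_s^{(c)}(p)$.

Indeed, this extends to $p\ge0$ by continuity. Let $\lambda$ satisfy (4). By the minimax theorem, each pair $(s,c)$ has a mixture of plans such that the rates $\lambda/G$ require at most one transmission per slot from every node on average.

For the rates $(1-\eta)\lambda/G$, with $0<\eta<1$, draw a plan for each packet from its mixture. Let each node reserve for each class $(s,c,\text{plan})$ a fixed fraction of slots larger than the load of that class. Each class is then a feed-forward network of queues with i.i.d. service requirements and spare capacity. It is rate stable by the strong law of large numbers and induction along the acyclic order. Thus $\lambda/G\in\Lambda_{\rm SP}$.

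### B. A plan and its level cuts

Fix $s$, $c$ and $p>0$. For nonempty $A\subseteq\mathcal K_n$, put $\bar T_n(A)=\mathbb E\min_{k\in A}T_{nk}$.

We proceed as in Dijkstra's algorithm. Set $d(c)=0$. Among the nodes $n$ without a value, and the nonempty sets $A\subseteq\mathcal K_n$ of nodes with a value, choose the pair minimizing $p_n\bar T_n(A)+\max_Ad$. Let $d(n)$ be this minimum, set $A_n=A$, and repeat. This gives a plan whose expected cost from $s$ is at most $d(s)$.

The values are assigned in nondecreasing order. For every $n\ne c$ and every nonempty $A\subseteq\mathcal K_n$,
$$d(n)\le p_n\bar T_n(A)+\max_Ad.\tag{7}$$
This holds by minimality if all of $A$ precedes $n$. Otherwise $\max_Ad\ge d(n)$. Scale $p$ so that $d(s)=1$.

Let $\delta=1/(2N)$. For $\theta\in(0,1)$, list the set $\mathcal A_\theta=\{k:d(k)\le\theta\}$ as $k_1,k_2,\dots$ in nonincreasing order of $d$. This set contains $c$ but not $s$. Call $\theta$ *good* if $\theta-d(k_j)\ge j\delta$ for all $j$.

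The good levels have measure at least $1/2$, by a form of Riesz's rising sun lemma. Let each node $k$ bring a job of length $\delta$ to a single server at time $d(k)$. The server is busy for a total time $N\delta=1/2$. If it is idle at time $\theta$, it has finished the last $j$ jobs to arrive, so $\theta\ge d(k_j)+j\delta$.

For good $\theta$ and $n\notin\mathcal A_\theta$, put $u_n=d(n)-\theta>0$. By (7),
$$p_n\bar T_n(A)\ge u_n+j\delta\quad\text{for nonempty }A\subseteq\mathcal K_n\cap\{k_j,k_{j+1},\dots\}.\tag{8}$$
Set $m_{nk}=0$ when there is no link. Then (8) and Lemma 1(b) give
$$m_{nk_j}\le\frac{2p_n}{u_n+j\delta}.\tag{9}$$

**Lemma 2.** *Suppose that for each good $\theta$ there are weights $w_n(\theta)>0$, $n\notin\mathcal A_\theta$, with the following property. If each $n\notin\mathcal A_\theta$ transmits a fixed number $x_n$ of times, where $\sum_nx_nw_n(\theta)\le1$, then some node of $\mathcal A_\theta$ decodes with probability at most $1/2$. Suppose also that, for every $n$, the integral of $w_n$ over the good $\theta<d(n)$ is at most $\kappa p_n$. Then $d(s)\le4\kappa J_s^{(c)}(p)$.*

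*Proof.* Fix a strategy, and let $X_n$ be its number of transmissions by $n$. Fix a good $\theta$. Run the strategy a second time on the same arrays, with all feedback from $\mathcal A_\theta$ replaced by NACKs, stopping if that history becomes impossible. The resulting sequence of transmitters lies outside $\mathcal A_\theta$ and is independent of the arrays entering $\mathcal A_\theta$. Let $x$ be the count vector of its longest prefix of weight at most one.

The true run has the same transmitters up to and including the first transmission that makes a node of $\mathcal A_\theta$ decode. Such a transmission occurs, since $c\in\mathcal A_\theta$. If $\sum_{n\notin\mathcal A_\theta}X_nw_n\le1$, it lies in the prefix, so the counts $x$ make a node of $\mathcal A_\theta$ decode. By independence, this has probability at most $1/2$. Hence
$$\sum_{n\notin\mathcal A_\theta}w_n(\theta)\,\mathbb EX_n\ge\tfrac12.$$
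Integrating over the good levels gives $\kappa\sum_np_n\mathbb EX_n\ge1/4$. ∎

### C. General fading

Fix a good $\theta$. Let $\rho_n=p_n/\sqrt{u_n\delta}$. Let $\pi_{nk}=\Pr(R_{nk}\ge H_0/2)$, with $\pi_{nk}=0$ when there is no link. Since $\sum_{j\ge1}(u+j\delta)^{-2}\le1/(u\delta)$, (9) gives
$$\Big(\sum_jm_{nk_j}^2\Big)^{1/2}\le2\rho_n.\tag{10}$$

We next bound $\sum_j\pi_{nk_j}$. Take $A\subseteq\mathcal K_n$ with $\beta=(\sum_{k\in A}\pi_{nk}^2)^{1/2}>0$, and consider a block of $2\lceil1/\beta\rceil$ transmissions by $n$. Node $k$ decodes if each half of the block gives it an increment of at least $H_0/2$. This has probability at least
$$(1-e^{-\pi_{nk}/\beta})^2\ge(1-1/e)^2\pi_{nk}^2/\beta^2.$$
The links are independent, so some node of $A$ decodes within the block with probability at least $1-\exp(-(1-1/e)^2)>0.3$. Therefore $\bar T_n(A)\le7(1+1/\beta)$. If $u_n\ge14p_n$, combining this with (8) gives
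$$\Big(\sum_{i\ge j}\pi_{nk_i}^2\Big)^{1/2}\le\frac{14p_n}{u_n+j\delta}\qquad\text{for all }j.$$
Group the indices $j$ by the condition $2^ru_n\le u_n+j\delta<2^{r+1}u_n$, for $r\ge0$. Group $r$ has at most $2^{r+1}u_n/\delta$ members. The Cauchy–Schwarz inequality in each group yields
$$\sum_j\pi_{nk_j}\le14\sqrt2\,\rho_n\sum_{r\ge0}2^{-r/2}\le68\rho_n\qquad\text{if }u_n\ge14p_n.\tag{11}$$

For fixed counts $x$ and any $k\in\mathcal A_\theta$, we claim that
$$\Pr(k\text{ decodes})\le\sum_nx_n\pi_{nk}+\Big(4\sum_nx_nm_{nk}\Big)^2.\tag{12}$$
We use the splitting argument of the Hoffmann-Jørgensen inequality. The first term covers the event that some increment is at least $H_0/2$. Otherwise, list the increments in a fixed order. The partial sum that first reaches $H_0/4$ is below $3H_0/4$, so decoding requires the later increments to contribute another $H_0/4$. Conditioning on the index of the first passage bounds the probability of this by $\Pr(\text{total}\ge H_0/4)^2$. Markov's inequality for the truncated increments now gives (12).

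Set
$$w_n=140\rho_n+2\cdot\mathbf 1\{u_n<14p_n\}.$$
If $\sum_nx_nw_n\le1$, then (11) applies to every node with $x_n\ge1$, and $y=\sum_nx_n\rho_n\le1/140$. Sum (12) over $k\in\mathcal A_\theta$, using (10), (11) and Minkowski's inequality. The probability that some node decodes is at most $68y+64y^2<1/2$.

As $\theta$ varies, $u_n$ ranges within an interval of positive numbers of length at most one. Hence $\int w_n\,d\theta\le(280\sqrt{2N}+28)p_n$. Lemma 2 applies with $4\kappa\le1700\sqrt N$.

### D. Rayleigh fading

Write $\min(R_{nk},H_0)/H_0=\phi(\xi)$. The function $\phi$ is concave and nondecreasing with $\phi(0)=0$, so
$$\phi(1)\min(1,\xi)\le\phi(\xi)\le\phi(1)\max(1,\xi).$$
Since $\mathbb E\min(1,\xi)=1-1/e$, we get $\phi(1)\le1.6\,m_{nk}$. By (9), each normalized truncated increment from $n$ into $\mathcal A_\theta$ is at most $\alpha_n\max(1,\xi)$, where $\alpha_n=3.2p_n/(u_n+\delta)$.

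Direct integration gives $\mathbb Ee^{\max(1,\xi)/2}=e^{1/2}+e^{-1/2}<e$. By Jensen's inequality, $\mathbb Ee^{a\max(1,\xi)/2}\le e^a$ for $0\le a\le1$. Put $L=\ln(2N)$ and
$$w_n=4\alpha_n+2\cdot\mathbf 1\{4L\alpha_n>1\}.$$
If $\sum_nx_nw_n\le1$, then $4L\alpha_n\le1$ whenever $x_n\ge1$, and $\sum_nx_n\alpha_n\le1/4$. Chernoff's bound with parameter $2L$ gives
$$\Pr(k\text{ decodes})\le\exp\Big(-2L+4L\sum_nx_n\alpha_n\Big)\le\frac1{2N}.$$
A union bound over $k$ gives the first hypothesis of Lemma 2. Finally,
$$\int w_n\,d\theta\le12.8\,p_n\ln(1+1/\delta)+25.6\,Lp_n\le40\,p_n\ln(2N+1).$$
Lemma 2 applies with $4\kappa=160\ln(2N+1)$. ∎

## Appendix C: Proof of Theorem 3

In both parts, an *attempt* is the sequence of all transmissions of one packet by one node. Under a rate stable policy with rate $\lambda$, the expected number of packets delivered in $t$ slots is $\lambda t-o(t)$.

### A. General fading

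Let $H_0=1$, $K=q^2$ and $\eta=K^{-3}$. The nodes are the source $s$, a relay $r$, receivers $k_1,\dots,k_K$, and the destination $c$. The links are as follows.

- On $(s,r)$ and on each $(k_i,c)$, the increment is at least $1$ with probability $1-\eta$.
- On each $(s,k_i)$, it lies in $[1/K,2/K]$ with probability $1-\eta$.
- On each $(r,k_i)$, it lies in $[1-1/K,\,1-1/(2K)]$ with probability $1/K$. We call this a *hit*. It is at most $K^{-2}$ with probability $1-1/K-\eta$.

Call the remaining values *atypical*. These laws can be chosen with positive densities on $(0,\infty)$.

*Full accumulation.* Let $s$ transmit until $r$ decodes. Then let $r$ transmit until some $k_i$ has decoded, and let that node transmit until $c$ decodes. The first and last stages each take fewer than two transmissions on average.

If the first transmission of $s$ gave every $k_i$ at least $1/K$, any hit ends the second stage. Each transmission of $r$ produces a hit with probability at least $1-1/e$. The other case has probability at most $K\eta$, and then two hits at $k_1$ suffice. So the second stage has mean length at most $(1-1/e)^{-1}+2K^2\eta<2$. Thus $J_s^{(c)}(p)\le2\sum_np_n$, and $1/2\in\Lambda_{\rm MIA}$ by Theorem 1.

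*Single-parent policies.* Say that an attempt by $s$ or $r$ *succeeds* when its own increments at some $k_i$ first total $1$. Every delivered packet needs a successful attempt. In $t$ slots, at most $2t/q$ attempts succeed after more than $q$ transmissions.

We have $2q/K<1$ and $1-1/(2K)+q/K^2<1$. A success within the first $q$ transmissions therefore needs an atypical value on a link into some $k_i$, or a second hit at one receiver. The expected number of such atypical values is at most $2K\eta t$.

If $r$ makes one of the first $q$ transmissions of an attempt in slot $\tau$, let $h_\tau$ be the number of earlier hits in that attempt. Otherwise let $h_\tau=0$. The expected number of second hits within the first $q$ transmissions is at most $\mathbb E\sum_{\tau<t}h_\tau/K$. Each hit is counted in at most $q$ of the $h_\tau$, and at most $t$ hits are expected in total. So this expectation is at most $qt/K=t/q$. Altogether,
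$$\lambda\le3/q+2K\eta\le4/q.$$

*DIVBAR-MIA.* Under this algorithm a node hands over a packet only at the end of an epoch. An epoch ends only when the increments of that epoch alone let some receiver decode [1, Section IV-B]. Count each epoch of $r$ as a separate attempt. Every packet forwarded by $r$ then needs a successful attempt. A packet handed directly from $s$ to some $k_i$ has been transmitted only by $s$, so it needs one too. The same count gives $\lambda\le4/q$.

### B. Rayleigh fading

Let $N=2M+1$ and $h=\sum_{i=1}^M1/i\ge\ln(N/2)$. The nodes are $0,\dots,2M$, with source $0$ and destination $2M$. Choose the links and their mean SNRs so that
$$\mathbb ER_{0j}=h\quad(1\le j\le M),\qquad\mathbb ER_{ij}=\frac1{j-i}\quad(1\le i<j\le2M).$$
We keep these laws fixed and take $H_0$ large.

*Full accumulation.* Let nodes $0,1,\dots,2M-1$ in turn transmit $\lceil2H_0/h\rceil$ times each, skipping transmissions that are not useful. The full schedule offers each node $j\ge1$ a mean total of at least $2H_0$ from its predecessors. By the law of large numbers, every node decodes in time with probability $1-o(1)$ as $H_0\to\infty$.

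If some node does not, finish with any strategy. This takes $O(H_0)$ expected transmissions by Lemma 1(b). For large $H_0$ we obtain $J(p)\le(3H_0/h)\sum_np_n$, so $h/(3H_0)\in\Lambda_{\rm MIA}$.

*Single-parent policies.* Call an attempt by $i\ge1$ *lucky* if, for some $j$, the first $\lfloor(j-i)H_0/2\rfloor$ entries of its array on link $(i,j)$ total at least $H_0$. Their mean total is at most $H_0/2$. By Chernoff's bound, the probability of being lucky is at most some $\psi$ that is exponentially small in $H_0$. Take $H_0$ so large that $2M\psi\le1/H_0$. Each attempt starts with unused arrays, so the expected number of lucky attempts started in $t$ slots is at most $2Mt\psi$.

A delivered packet has a chain of single-parent decodings from $0$ to $2M$. The hops after the first have total length at least $M$, and distinct hops use distinct attempts. A hop from $i$ to $j$ uses either a lucky attempt or at least $(j-i)H_0/2$ transmissions. There are at most $2M$ transmissions per slot, and no hop is longer than $2M$. Hence
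$$M\lambda\le2M\cdot\frac2{H_0}+2M\cdot2M\psi\le\frac{6M}{H_0}.$$
The ratio of the two capacities is at least $h/18$. ∎

## Appendix D: Proof of Theorem 4 and of the Sufficiency Part of Theorem 1

We assume only that $(1+\varepsilon)\lambda$ satisfies (4). By Appendix A, this follows from the hypothesis of Theorem 4.

### A. Bounding pressures by single-packet costs

Fix a slot and freeze the pressures. Let $W_n$ be the weight selected by the transmission server of $n$. Let $W_{nk}$ be the common weight selected by the $N$ servers for passes from $n$ to $k$. A server that selects nothing has weight zero. Put
$$p_n=W_n+\sum_{(i,k)}W_{ik},\qquad W=\sum_np_n,$$
where $(i,k)$ runs over ordered pairs of adjacent nodes. Then $W$ is the sum of the weights of all servers.

For every state $z$ and every allowed action $a$,
$$P_z\le W_a+\mathbb E[P_{z'}\mid z,a],\tag{13}$$
where $W_a$ is the weight of a server for $a$. This follows from step 3 if $Q_z>0$, and is trivial if $Q_z=0$. The function $P$ has finite support and $P_\partial=0$. We may therefore sum (13) along any rule that delivers a single token almost surely. It follows that $P_z$ is at most the expected sum of the $W_a$ over the actions of that rule. We use two rules.

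First, take any single-packet strategy. Before each transmission, pass the token to the chosen transmitter along a simple path in $D$. This takes fewer than $N$ passes, so it is allowed. These passes and a transmission by $n$ together cost at most $p_n$. Hence $P_{z_s^{(c)}}\le J_s^{(c)}(p)$, and (4) gives
$$\sum_{s,c}\lambda_s^{(c)}P_{z_s^{(c)}}\le\frac W{1+\varepsilon}.\tag{14}$$

Second, from any state, transmit if the holder $n$ is useful, and pass to $g_c(n)$ otherwise. Each transmission, with the passes preceding it, costs at most $W$. By Lemma 1(b), $P_z\le W\,\mathbb ET_*$ for every $z$.

At most $2N^32^N(j+1)^{N-1}$ states have $|x|=j$, so $\sum_z1/v(z)\le4N^32^N$. Therefore
$$U=\sum_z\frac{P_z}{v(z)}\le4N^32^N\,\mathbb E[T_*]\,W.\tag{15}$$

### B. Lyapunov drift

Let $V(t)=\sum_zv(z)Q_z(t)^2$. Let $b_z(t)$ be the number of servers that select queue $z$, and let $a_z(t)$ be the number of tokens that enter it. Then $Q_z(t+1)=(Q_z(t)-b_z(t))^++a_z(t)$, so
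$$V(t+1)-V(t)\le Y(t)+2\sum_zP_z(t)\big(a_z(t)-b_z(t)\big),$$
where $Y(t)=\sum_zv(z)\big(a_z(t)^2+b_z(t)^2\big)$.

By Lemma 1(a), executed actions move tokens according to the law used in (5). Pressures are nonnegative, so treating every selected action as executed can only increase the expectation of $\sum_zP_za_z$. With (14), this gives
$$\mathbb E[V(t+1)-V(t)]\le\mathbb EY(t)-\frac{2\varepsilon}{1+\varepsilon}\,\mathbb EW(t).\tag{16}$$

The term $Y$ is not uniformly bounded, so we charge it to packets. There are at most $N^3$ servers, so $b_z\le N^3$ and $a_z\le N^3+A_{\max}$. If $b_z\ge1$, at least one token leaves $z$, and that token entered $z$ earlier. Hence
$$\sum_{\tau<t}Y(\tau)\le(2N^6+A_{\max})\sum_{\tau<t}\sum_zv(z)a_z(\tau).$$

A packet that is transmitted at most $T_*$ times visits at most $2N$ states for each value of $|x|<T_*$. It contributes at most $2NT_*^{N+2}$ to the double sum. Here $T_*$ is computed from the packet's own arrays and is independent of the arrivals. Taking all prices equal to one in (4) gives $\sum_{s,c}\lambda_s^{(c)}\le N$. Thus
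$$\sum_{\tau<t}\mathbb EY(\tau)\le Bt,\qquad B=2N^2(2N^6+A_{\max})\,\mathbb E[T_*^{N+2}].$$

Sum (16), using $V(0)=0$ and $V(t)\ge0$. We obtain
$$\frac1t\sum_{\tau<t}\mathbb EW(\tau)\le\frac B2\Big(1+\frac1\varepsilon\Big).$$
Together with (15), this is (6).

### C. Rate stability

The backlog $U$ changes by a bounded amount per slot. Fix $\zeta>0$. If $U(t)\ge\zeta t$ for some $t\in[2^i,2^{i+1})$, then $\sum_{\tau<2^{i+2}}U(\tau)$ is at least a positive constant times $4^i$. By (6) and Markov's inequality, this has probability $O(2^{-i})$. The Borel–Cantelli lemma gives $U(t)/t\to0$ almost surely, which completes the proof of Theorem 4.

Finally, if $\lambda$ satisfies (4), then DIVBAR-L is rate stable at $\lambda/(1+\varepsilon)$ for every $\varepsilon>0$. Hence $\lambda\in\Lambda_{\rm MIA}$, which completes the proof of Theorem 1. ∎

## References

[1] H. Feng and A. F. Molisch, "Diversity backpressure scheduling and routing with mutual information accumulation in wireless ad-hoc networks," arXiv:1305.5588, 2013; journal version in *IEEE Trans. Inf. Theory*, 2016. Numbering refers to the arXiv text.

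[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[3] M. J. Neely and R. Urgaonkar, "Optimal backpressure routing for wireless networks with multi-receiver diversity," *Ad Hoc Networks*, vol. 7, 2009.

[4] J. Yang, Y. Liu, and S. C. Draper, "Optimal backpressure scheduling in wireless networks using mutual information accumulation," arXiv:1109.2583, 2011.

[5] S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, "Cooperative routing for wireless networks using mutual-information accumulation," arXiv:0908.3886, 2009.

[6] R. Urgaonkar and M. J. Neely, "Optimal routing with mutual information accumulation in wireless networks," arXiv:1008.4896, 2010.

[7] Y. Liu, J. Yang, and S. C. Draper, "Cooperative packet routing using mutual information accumulation," arXiv:1108.3097, 2011.

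[8] J. Chen, L. Jia, X. Liu, G. Noubir, and R. Sundaram, "Minimum energy accumulative routing in wireless networks," in *Proc. IEEE INFOCOM*, 2005.

[9] M. Khabbazian and K. Gharouni Saffar, "The gain of energy accumulation in multi-hop wireless network broadcast," arXiv:1907.05517, 2019.

[10] C. Lott and D. Teneketzis, "Stochastic routing in ad-hoc networks," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[11] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multihop networks with end-to-end deadline constraints: Unreliable links," *IEEE Trans. Autom. Control*, vol. 64, 2019.
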